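# The Minimax Regret of Stochastic Linear Bandits with Hidden Low Rank Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Lale, Azizzadenesheli, Anandkumar and Hassibi (2019) introduced a linear bandit in which each of the $K$ actions offered in a round is a vector from an unknown $m$-dimensional subspace of $\mathbb R^d$ plus an isotropic perturbation. They stated a regret bound of order $\min\{\Upsilon,d\}\sqrt T$, where $\Upsilon$ measures the difficulty of finding the subspace. We determine the minimax regret of this model for long horizons, up to logarithmic factors. For $m\ge2$ it is $\sqrt{d_*T}$, where
$$d_*=m+\min\{d,\ gd_\psi/\sqrt K,\ g^2d_\psi\}.$$
Here $g$ is the perturbation-to-signal ratio and $d_\psi$ is the effective dimension of the perturbation. In particular, $\Upsilon$ can be replaced by $\sqrt m+\Upsilon^{1/4}$. We also find the smaller optimal rate under a fourth-moment condition, which covers $m=1$. One polynomial-time algorithm attains all of these rates without knowing the fourth moment.

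## 1 Introduction

In a stochastic linear bandit, an agent repeatedly picks one of several feature vectors and receives a noisy linear reward. In dimension $d$, OFUL has regret $\tilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011). With $K$ actions per round, SupLinUCB has regret $\tilde O(\sqrt{dT})$, where logarithms of $K$ are hidden (Chu et al., 2011). Both bounds are large for high-dimensional features.

Such features often lie near a subspace. Lale et al. (2019) observed that the agent can learn this subspace from all the offered actions, including those it does not play. Their algorithm PSLB combines principal component analysis (PCA) with optimism. Their Theorem 1 states a regret bound of $\tilde O(\min\{\Upsilon,d\}\sqrt T)$, with $\Upsilon$ as in (1) below. They give no lower bound, so the true cost of not knowing the subspace was left open.

**Contributions:** We propose Debiased Projected Elimination (DPE). Its regret is $\tilde O(\sqrt{d_*T})$ plus a term that grows only logarithmically with $T$, and we prove a matching lower bound. For $m\ge 2$ and $d_\psi$ of order $d$, the order of $d_*$ is as follows.

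| | $g\le K^{-1/2}$ | $K^{-1/2}\le g\le K^{1/2}$ | $g\ge K^{1/2}$ |
|---|---|---|---|
| Assumptions of Lale et al. | $m+g^2d$ | $m+gd/\sqrt K$ | $d$ |
| With a bounded fourth moment | $m+g^2d/K$ | $m+g^2d/K$ | $d$ |

For example, let $m=2$, $g=1$ and $K=d$, with a well-conditioned signal and effective dimensions of order $d$. The bound of PSLB is then $d\sqrt T$, and that of SupLinUCB is $\sqrt{dT}$. DPE attains $d^{1/4}\sqrt T$, which is optimal.

The analysis does not treat the subspace error as a worst-case bias. DPE uses fresh unplayed actions to turn the leading part of this error into a centered sum of independent vectors. It estimates the covariance of that sum and uses it to regularize the regression.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_A^2=v^\top Av$, and $A^\dagger$ for the pseudoinverse. The letter $c$ and the symbol $\lesssim$ refer to absolute constants.

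**Model:** In round $t\le T$ the agent sees a list $D_t$ of $K\ge2$ actions. They are independent of the past and are i.i.d. copies of
$$a=x+\psi\in\mathbb R^d .$$
The vectors $x$ and $\psi$ are centered and uncorrelated. The covariance of $\psi$ is $\sigma^2I$ with $\sigma>0$. The covariance $M$ of $x$ has rank $m$, and its extreme nonzero eigenvalues are $\lambda_+$ and $\lambda_-$. Let $P$ be the orthogonal projector onto the range of $M$, and let $Q=I-P$.

The agent plays $X_t\in D_t$ and observes $r_t=X_t^\top\theta_*+\eta_t$, where $P\theta_*=\theta_*$. Its regret is
$$R_t=\sum_{s\le t}\max_{a\in D_s}(a-X_s)^\top\theta_* .$$
The following are the assumptions of Theorem 1 of Lale et al.

**Assumption 1.** Almost surely, $\|x\|^2\le d_x\lambda_+$, $\|\psi\|^2\le d_\psi\sigma^2$ and $|a^\top\theta_*|\le1$.

**Assumption 2.** Given the past, $D_t$ and $X_t$, the noise $\eta_t$ is $1$-sub-Gaussian.

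For $R$-sub-Gaussian noise with $R>1$, divide the rewards by $R$. Taking traces shows that $d_\psi\ge d$.

Put $g=\sigma^2/\lambda_-$, $g_x=\lambda_+/\lambda_-$, $\alpha=\max(d_x,d_\psi)$ and $\Gamma=2g+4\sqrt{g_xg}$. The coefficient of Lale et al. is
$$\Upsilon=\frac{\alpha\Gamma^2\sqrt m}{K(\lambda_-+\sigma^2)}.\tag{1}$$
Our lower-order terms involve
$$\ell=2\Big(d_\psi+\frac{d_xg_x}{1+g}\Big),\qquad t_w=\frac{(1+g)^2\ell}{K},\qquad u=\frac{g^2d_\psi\ell}{K}.$$

Let $w=M^\dagger\theta_*$ and $W_*=\mathbb E[(a^\top w)^2aa^\top]$. The *coupling* of an instance is the normalized fourth moment
$$\kappa_*=\lambda_-^2\|QW_*Q\|/\sigma^2 .$$
We assume no bound on it, but it is often small:

- If $g_x=1$, and in particular if $m=1$, then $\lambda_-w=\theta_*$ and so $\kappa_*\le1$.
- If $Pa$ and $Qa$ are independent, then $\kappa_*\le1$.
- If every marginal $a^\top b$ has kurtosis at most $\kappa$, then $\kappa_*\le\kappa$ by Cauchy–Schwarz.

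For $\kappa\in[0,\infty]$ define
$$d_*(\kappa)=m+\min\Big\{d,\ \frac{gd_\psi}{\sqrt K},\ g^2d_\psi,\ \kappa g^2d,\ \frac{\kappa g^2d_\psi}{K}\Big\}.\tag{2}$$

All these scalar ratios except $\Upsilon$ are unchanged when the actions are rescaled and $\theta_*$ is scaled inversely. We therefore take $\sigma=1$, except in Corollary 3. With $\Sigma=I+M$, we then have
$$\|a\|_{\Sigma^{-1}}^2\le\ell,\qquad\|Qa\|^2\le d_\psi,\qquad\|\theta_*\|_\Sigma\le1,\qquad\|w\|_\Sigma\le g.\tag{3}$$

Fix $\delta\in(0,1)$. Let $\iota=\lceil c_0\log(g_x\ell KT/\delta)\rceil$ and $\beta=c_1\iota$, for large absolute constants $c_0,c_1$. In our results, $\tilde O$ hides a fixed power of $\iota$.

## 3 Overview of DPE

Like PSLB, the algorithm is given the rank, the spectral parameters and the effective dimensions. Epoch $j=1,2,\dots$ consists of five blocks of $\tau=2^j$ rounds, so each block reveals $n=K\tau$ actions. The epoch ends with a rule $S_j$ that maps any list $D$ to a nonempty sublist. We start from $S_0(D)=D$.

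> **Algorithm 1: DPE**
>
> **Input:** $m,\lambda_+,\lambda_-,\sigma^2,d_x,d_\psi,T,\delta$.
>
> In epoch $j$, play the first action of $S_{j-1}(D_t)$ unless another choice is specified below.
>
> 1. Block 1: compute the PCA projector $\hat P$.
> 2. Block 2: play uniformly from $D_t$ for $\iota N$ pilot rounds, and compute $\hat w$.
> 3. Block 3: compute the matrix $C$.
> 4. Block 4: start from $A=C^{-1}$. In each round, play the first maximizer $X_t$ of $\|a\|_{A^{-1}}$ over $S_{j-1}(D_t)$, and add $X_tX_t^\top$ to $A$.
> 5. Block 5: compute $\theta_0$, then $\hat\theta$ and $S_j$.

### 3.1 Warm-Up

Let $N=\lceil m+(um\tau)^{1/3}\rceil$. An epoch is *projected* if
$$\tau\ge\iota(16t_w+N)\qquad\text{and}\qquad N+\sqrt{ut_w}\le\sqrt{d\tau}.\tag{4}$$
Otherwise it is *ambient*. An ambient epoch has no pilot rounds and uses $\theta_0=0$ and $C=\frac g{1+g}I$.

### 3.2 Subspace Estimation

In a projected epoch, let $\hat\Sigma$ be the average of $aa^\top$ over all actions in block 1. If it is singular, treat the epoch as ambient. Let $\hat P$ project onto its top $m$ eigenvectors, and put
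$$\hat Q=I-\hat P,\qquad\hat M=\hat\Sigma-I,\qquad G=(\hat P\hat M)^\dagger,\qquad F=G\hat\Sigma^{-1}.$$

Split the pilot rounds into $\iota$ consecutive groups of size $N$, and average $r_tFX_t$ within each group. For each group mean, find the smallest $\|\cdot\|_{\hat\Sigma}$-ball centered there that contains more than half of the group means. Let $\hat w$ be the center of the smallest of these balls.

### 3.3 Confidence Set Construction

Let $\hat W$ be the average of $(a^\top\hat w)^2aa^\top$ over all actions in block 3. Let $\hat\Sigma'$ be the average of $aa^\top$ over all actions in block 5. A projected epoch uses
$$\nu=\frac{g^2\ell}{n}\Big(\frac mN+\frac{t_w}\tau\Big),\qquad C=g^2\hat P\hat\Sigma+\frac{\hat W}n+\nu\hat\Sigma,\qquad\theta_0=(\hat\Sigma'-I)\hat w .$$

Let $X$ have the actions played in block 4 as its rows, and let $r$ list their rewards. In both kinds of epoch,
$$A=C^{-1}+X^\top X,\qquad\hat\theta=\theta_0+A^{-1}X^\top(r-X\theta_0).$$

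### 3.4 Action Elimination

The list $S_j(D)$ consists of those $a\in S_{j-1}(D)$ for which
$$a^\top\hat\theta+\beta\|a\|_{A^{-1}}\ \ge\max_{a'\in S_{j-1}(D)}\big(a'^\top\hat\theta-\beta\|a'\|_{A^{-1}}\big).$$

## 4 Theoretical Analysis of DPE

We state the main results first and then their components. The proofs are in the appendices.

**Theorem 1 (Regret Upper Bound).** *Suppose Assumptions 1 and 2 hold. Take any $\kappa\in[\kappa_*,\infty]$, and put*
$$d_*=d_*(\kappa),\qquad t_0=\frac{mu}{d_*}+\sqrt{ut_w}+t_w\le2(u+t_w).$$
*With probability at least $1-\delta$, for all $t\le T$, DPE satisfies*
$$R_t\le\tilde O\Big(\min\big\{\sqrt{d_*t}+t_0,\ \sqrt{dt}\big\}\Big).$$

**Theorem 2 (Regret Lower Bound).** *Let $1\le m\le d$, $K\ge2$, $g>0$, $d_\psi\ge40d$ and $\kappa\in[1,\infty]$, with $\kappa=1$ if $m=1$. Consider the instances satisfying Assumptions 1 and 2 with*
$$d_x=d_\psi,\qquad g_x\le3,\qquad\sigma^2/\lambda_-\le g,\qquad\kappa_*\le\kappa.$$
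*If $T\ge d_*(\kappa)+(1+g)^2d_\psi/K$, then every algorithm has*
$$\mathbb ER_T\ge c\sqrt{d_*(\kappa)T}$$
*on one of these instances. This holds even if the algorithm knows $\sigma$ and the spectrum of $M$.*

Take $\delta=1/T$, and evaluate $t_w$ and $t_0$ at $\ell=8d_\psi$. The two theorems show that the minimax regret of this class is $\tilde\Theta(\sqrt{d_*(\kappa)T})$ whenever $T\ge d_*+t_w+t_0^2/d_*$. The case $\kappa=\infty$ is the formula in the abstract.

The coefficient $\Upsilon$ depends on the scale of the actions, and Lale et al. treat their norm as a constant. We compare the bounds at that scale.

**Corollary 3.** *Suppose $d_x\lambda_+\le1$ and $d_\psi\sigma^2\le1$. With probability at least $1-\delta$, for all $t\le T$,*
$$R_t\le\tilde O\Big(\min\big\{(\sqrt m+\Upsilon^{1/4})\sqrt t+\Upsilon,\ \sqrt{(m+\Upsilon)t}\big\}+t_w\Big).$$
*Moreover, for $\delta<1/6$, $t_w$ is at most the warm-up length of PSLB.*

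The term $\sqrt{mt}$ is necessary by Theorem 2. Since $\Upsilon\to0$ as $g\to0$, such a term must also be added to the bound of Lale et al. if it is to hold uniformly in the parameters.

Below, "w.h.p." means outside a bounded number of events, each of probability at most $\delta/(100KT^2)$. Appendix C takes the union bound.

### 4.1 Projection Error Analysis

**Lemma 4.** *In a projected epoch, let $\epsilon=\sqrt{\ell\iota/n}$. W.h.p., $(1-\epsilon)\Sigma\preceq\hat\Sigma\preceq(1+\epsilon)\Sigma$, and*
$$\|\hat QMv\|\le3\epsilon\|v\|_\Sigma\quad\text{for all }v,\tag{5}$$
$$\|\hat w-w\|_\Sigma\lesssim g,\qquad\frac\ell n\|\hat w-w\|_\Sigma^2\lesssim\iota\nu.\tag{6}$$

We apply (5) to $v=\hat w-w$. The PCA error then enters the confidence bounds only after being multiplied by the pilot error.

### 4.2 Debiased Confidence Sets

Since $\theta_*=Mw$, we have the identity
$$\theta_0-\theta_*=(\hat\Sigma'-\Sigma)\hat w+\hat PM(\hat w-w)+\hat QM(\hat w-w).\tag{7}$$
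The first term is centered given everything before block 5. The second lies in a known $m$-dimensional space. The third is of second order. The matrix $C$ has one summand for each of them.

**Lemma 5.** *In a projected epoch, w.h.p.,*
$$C\preceq g^2\hat P\hat\Sigma+4W_*/n+c\iota\nu\Sigma.\tag{8}$$
*In any epoch, let $b$ be a function of the history before block 5 and of the lists $D_t$ after block 5. Then w.h.p. $|b^\top(\theta_0-\theta_*)|\lesssim\iota\|b\|_C$.*

**Theorem 6 (Confidence Bounds).** *For each epoch and each action $a$ offered after that epoch, w.h.p.*
$$|a^\top(\hat\theta-\theta_*)|\le\beta\|a\|_{A^{-1}}.$$

The multiplier $\beta$ is only logarithmic. The difficulty of subspace recovery enters through the log-determinant studied next.

### 4.3 Regret Analysis

**Lemma 7.** *Let $\gamma=\log\det(I+XCX^\top)$. W.h.p., $\gamma\lesssim\iota d$ in every epoch. In a projected epoch, we also have*
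$$\gamma\lesssim\iota\Big(d_*(\kappa_*)+\frac{um}N+\frac{ut_w}\tau\Big).$$

The term $gd_\psi/\sqrt K$ comes from a trade-off. The agent can learn the $k$ noisiest directions of $\theta_0$ from rewards, which adds about $k$ to $\gamma$. The remaining directions add about $g^2d_\psi^2/(Kk)$.

The lower bound mirrors this trade-off. It hides $k$ signs in the orientation of the subspace. The signs affect the action distribution only through one kind of rare action, and they decide the best choice among another kind.

## 5 Related Work

The model and the idea of applying PCA to unplayed actions are due to Lale et al. (2019). The closest later work is that of Dasarathy, Gattani and Jain (2026). They treat exactly low-rank actions with randomly missing coordinates, and obtain regret $\tilde O(m\sqrt T)$ plus terms for conditioning and missingness. Their model has no perturbation $\psi$. They also point out two obstacles in the analysis of PSLB: the updated projections are not predictable, and the played actions need not have the covariance of the offered ones. Our proofs use no lemma from either paper. We know of no earlier lower bound in terms of the perturbation level.

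Anisotropic regularization appears in spectral bandits (Valko et al., 2014) and bilinear bandits (Jun et al., 2019). Jedra et al. (2024) use entrywise subspace guarantees to reduce low-rank matrix bandits to misspecified linear bandits. In general, misspecification is amplified by the square root of the dimension (Lattimore et al., 2020). The identity (7) avoids this loss.

Several of our tools are standard:

- Choosing a design without using its own rewards goes back to Auer (2002).
- Batched elimination and uncertainty-driven design for i.i.d. contexts were developed by Ruan et al. (2021), Zanette et al. (2021) and Yu and Oh (2026).
- Koltchinskii, Löffler and Nickl (2020) use sample splitting to reduce bias in linear functionals of principal components.
- The selection among group means follows Hsu and Sabato (2016).
- The testing step of the lower bound is a version of Assouad's hypercube method.

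The new ingredients are the pair $(\theta_0,C)$, the rate (2) and the hard instances.

## 6 Conclusion

We found the minimax coefficient of $\sqrt T$ for linear bandits with hidden low rank structure, up to logarithms. For $d_\psi$ of order $d$ and $m\ll d$, the structure improves the rate exactly when $g\ll\sqrt K$.

Two questions remain. We do not know the optimal additive term, so short horizons are not fully characterized. Our logarithmic factors include powers of $\log K$, so the bounds are not sharp for exponentially many actions.

## A Projection Error Analysis, Proof of Lemma 4

We use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). Let $Y_i$ be independent centered symmetric $d\times d$ matrices with $\|Y_i\|\le L$ and $\|\sum_i\mathbb EY_i^2\|\le v$. Then
$$\Pr\Big(\Big\|\sum_iY_i\Big\|\ge z\Big)\le2d\exp\Big(-\frac{z^2}{2v+2Lz/3}\Big).$$

Let $y_1,\dots,y_n$ be i.i.d. copies of $y$. Suppose that $Z\succ0$, $\mathbb Eyy^\top\preceq Z$ and $\|y\|_{Z^{-1}}^2\le L\le n/\iota$. Conjugating by $Z^{-1/2}$ and taking $v=nL$ gives, w.h.p.,
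$$\pm\Big(\frac1n\sum_iy_iy_i^\top-\mathbb Eyy^\top\Big)\preceq\frac12\sqrt{L\iota/n}\;Z.\tag{9}$$

**The subspace.** By (4), $(1+g)^2\epsilon^2=\iota t_w/\tau\le1/16$. Put $E=\hat\Sigma-\Sigma$. By (3) and (9), w.h.p. $\pm E\preceq\epsilon\Sigma$. Hence $\|Ev\|_{\Sigma^{-1}}\le\epsilon\|v\|_\Sigma$, and the norms defined by $\Sigma$ and $\hat\Sigma$ are equivalent up to absolute constants.

By Courant–Fischer, the eigenvalues of $\hat M$ on the range of $\hat Q$ lie in $[-\epsilon,\epsilon]$. On the range of $\hat P$ they are at least $(1-\epsilon)(1+1/g)-1\ge1/(2g)$. Therefore
$$G\hat M=\hat P,\qquad\|G\|\le2g,\qquad\|G\hat\Sigma\|\le1+2g,\qquad\|\hat Qy\|\le2\|y\|_{\Sigma^{-1}}.$$
Since $M=\hat M-E$ and $\Sigma\succeq I$,
$$\|\hat QMv\|\le\epsilon\|v\|+2\|Ev\|_{\Sigma^{-1}}\le3\epsilon\|v\|_\Sigma.$$
This proves (5).

**Bias of the pilot.** In a pilot round, $r_tFX_t$ has conditional mean $\bar w=F\Sigma\theta_*$. Substituting $\Sigma=\hat\Sigma-E$ and $\theta_*=(\hat M-E)w$ gives
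$$\bar w-w=-FE\theta_*-GEw-\hat Qw.$$
The matrices $G$, $\hat Q$ and $\hat\Sigma$ commute, so
$$\|FE\theta_*\|_{\hat\Sigma}\le\|G\|\,\|E\theta_*\|_{\hat\Sigma^{-1}}\lesssim g\epsilon,\qquad\|GEw\|_{\hat\Sigma}\le\|G\hat\Sigma\|\,\|Ew\|_{\hat\Sigma^{-1}}\lesssim g(1+g)\epsilon.$$
Applying (5) to $v=M^\dagger w$ gives $\|\hat Qw\|_{\hat\Sigma}\lesssim g^2\epsilon$. Thus $\|\bar w-w\|_\Sigma\lesssim g(1+g)\epsilon$.

**Variance of the pilot.** The conditional second moment of $r_t$, given the past and $X_t$, is at most $2$. So, conditionally on the past,
$$\mathbb E\|r_tFX_t\|_{\hat\Sigma}^2\le2\operatorname{tr}(F\hat\Sigma F\Sigma)\lesssim\operatorname{tr}G^2\le4mg^2.$$
Martingale differences are orthogonal. By Markov's inequality, each group mean is within $\varrho=cg\sqrt{m/N}$ of $\bar w$ with probability at least $3/4$, conditionally on the history before the group.

By Azuma's inequality, w.h.p. more than half of the group means are that close. The selected ball then has radius at most $2\varrho$ and contains one of them. Hence $\|\hat w-\bar w\|_{\hat\Sigma}\le3\varrho$, and
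$$\|\hat w-w\|_\Sigma^2\lesssim g^2(m/N+\iota t_w/\tau).$$
Both parts of (6) follow. ∎

## B Confidence Set Analysis, Proofs of Lemma 5 and Theorem 6

**Proof of Lemma 5.** In an ambient epoch, $(1+1/g)\|\theta_*\|^2\le\|\theta_*\|_\Sigma^2\le1$. Thus $|b^\top\theta_*|\le\|b\|_C$.

In a projected epoch, condition on the history through block 2 and assume the conclusions of Lemma 4. Let $y=(a^\top\hat w)a$ and $W=\mathbb Eyy^\top$. By (3) and (6),
$$\|y\|_{\Sigma^{-1}}^2\le B:=cg^2\ell^2.$$
Since $t_w/\tau\ge\ell/n$, we have $B\lesssim n^2\nu$. Apply (9) to block 3 with $Z=W+(\iota B/n)\Sigma$ and $L=n/\iota$. W.h.p. $\pm(\hat W-W)\preceq Z/2$, so
$$W/n\preceq2\hat W/n+c\iota\nu\Sigma,\qquad\hat W/n\preceq2W/n+c\iota\nu\Sigma.\tag{10}$$
Also, (3) gives $W\preceq2W_*+2\ell\|\hat w-w\|_\Sigma^2\,\Sigma$. Together with (6) and (10), this proves (8).

Now condition on the history before block 5 and on all lists after it. This fixes $b$, and the actions in block 5 remain i.i.d. We bound the three terms of (7).

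For the first term, $|b^\top y|\le\sqrt B\|b\|_\Sigma$. The scalar Bernstein inequality and (10) give, w.h.p.,
$$|b^\top(\hat\Sigma'-\Sigma)\hat w|^2\lesssim\frac\iota n\|b\|_W^2+\frac{\iota^2B}{n^2}\|b\|_\Sigma^2\lesssim\iota^2\|b\|_C^2.$$
For the second term, use $\|Mv\|_{\Sigma^{-1}}\le\|v\|_\Sigma$ and (6):
$$|b^\top\hat PM(\hat w-w)|\lesssim g\|\hat Pb\|_{\hat\Sigma}\le\|b\|_C.$$
For the third term, use (5) and (6):
$$|b^\top\hat QM(\hat w-w)|\le3\epsilon\|\hat w-w\|_\Sigma\|b\|\lesssim\iota\sqrt\nu\,\|b\|\lesssim\iota\|b\|_C.\qquad∎$$

**Proof of Theorem 6.** Put $z=XA^{-1}a$ and $b=C^{-1}A^{-1}a$, and let $\eta$ list the noises in block 4. Then
$$a^\top(\hat\theta-\theta_*)=z^\top\eta+b^\top(\theta_0-\theta_*),\qquad\|z\|^2+\|b\|_C^2=\|a\|_{A^{-1}}^2.$$
Lemma 5 applies to $b$ and bounds the second summand by $c\iota\|b\|_C$.

For the first summand, condition on the history before block 4 and on all subsequent lists. The choices in block 4 do not use that block's rewards, so $z$ is now fixed. The lists after round $t$ are independent of everything through round $t$. The noises therefore remain a conditionally $1$-sub-Gaussian sequence, and w.h.p. $|z^\top\eta|\le\sqrt\iota\,\|z\|$. Taking $c_1$ large enough completes the proof. ∎

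## C Regret Analysis, Proof of Theorem 1

**Proof of Lemma 7.** In an ambient epoch, $\|a\|_C^2\le g_x\ell$. In a projected epoch, $W_*\preceq\ell g^2\Sigma$, $\ell\le n$ and $\iota\nu\le g^2$. So (8) gives $C\preceq cg^2\Sigma$, and hence $\|a\|_C^2\lesssim(g+g_x)^2\ell$. Here $g^2\le n$ by (4).

In both cases, each eigenvalue of $XCX^\top$ contributes at most $c\iota$ to $\gamma$. This proves $\gamma\lesssim\iota d$.

Now consider a projected epoch and put $W_\perp=QW_*Q$. By (3),
$$\|W_\perp\|=\kappa_*g^2,\qquad\operatorname{tr}W_\perp\le g^2\min\{d_\psi,\kappa_*d\}.$$
Fix an integer $0\le k\le d$. Let $\Pi$ project onto the orthogonal complement of the span of the ranges of $P$ and $\hat P$ and the top $k$ eigenvectors of $W_\perp$. Then
$$\Pi\Sigma\Pi=\Pi,\qquad\|\Pi a\|^2\le d_\psi,\qquad\|\Pi W_\perp\Pi\|\le g^2\min\Big\{\kappa_*,\frac{d_\psi}{k+1}\Big\}.$$

The matrices $XC^{1/2}$ and $X\Pi C^{1/2}$ differ by a matrix of rank at most $2m+k$. Weyl's inequality for singular values, the bound $\log(1+z)\le z$ and (8) give
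$$\gamma\lesssim\iota(m+k)+\operatorname{tr}(X\Pi C\Pi X^\top)\lesssim\iota(m+k)+\frac1n\operatorname{tr}(\Pi W_\perp\Pi X^\top X)+\iota\nu\tau d_\psi.$$
The last term equals $\iota u(m/N+t_w/\tau)$.

By (9), applied to all the actions offered in block 4, w.h.p. $X^\top X\preceq2n\Sigma$. Using either this bound or $\|\Pi a\|^2\le d_\psi$, we see that the middle term is at most
$$\min\Big\{2g^2d_\psi,\ 2\kappa_*g^2d,\ \frac{\kappa_*g^2d_\psi}K,\ \frac{g^2d_\psi^2}{K(k+1)}\Big\}.$$
Take $k=0$. If $gd_\psi/\sqrt K<d$, also take $k=\lfloor gd_\psi/\sqrt K\rfloor$. Together with $\gamma\lesssim\iota d$, these choices give every term of (2). ∎

**Proof of Theorem 1.** The argument uses at most $10+2KT$ concentration events per epoch, including the two below. There are at most $T$ epochs. So all these events hold with probability at least $1-\delta$, and we work on their intersection.

Let $A$ be the final matrix of epoch $j$, and define
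$$h(D)=\min\Big\{1,\max_{a\in S_{j-1}(D)}\|a\|_{A^{-1}}\Big\}.$$
Let $\bar h$ be the mean of $h$ over a fresh list. For any later round $t$, Theorem 6 and induction show that a best action of $D_t$ belongs to $S_j(D_t)$. The elimination rule then implies that every action in $S_j(D_t)$ has regret at most $4\beta h(D_t)$.

Let $A_s\preceq A$ be the matrix just before round $s$ of block 4. Because the choice is greedy, the conditional mean of $\min\{1,\|X_s\|_{A_s^{-1}}\}$ given the past is at least $\bar h$ on every sample path. Also,
$$\sum_s\log\big(1+\|X_s\|_{A_s^{-1}}^2\big)=\gamma.$$
Azuma's inequality, Cauchy–Schwarz and $\min\{1,z\}\le2\log(1+z)$ give
$$\tau\bar h\le\sqrt{2\tau\gamma}+\sqrt{\tau\iota}.$$
Epoch $j+1$ has at most $10\tau$ rounds. By Hoeffding's inequality, the sum of $h(D_t)$ over that epoch is at most $10\tau\bar h+\sqrt{10\tau\iota}$.

Charge to epoch $j$ the regret of its own pilot rounds and of the non-pilot rounds of epoch $j+1$. The charge is $\tilde O(\sqrt{\tau(\gamma+1)})$, plus $2\iota N$ if epoch $j$ is projected. It is also at most $22\tau$. We claim that it is
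$$\tilde O\Big(\min\big\{\sqrt{d\tau},\ \sqrt{d_*\tau}+N+\sqrt{ut_w}+t_w\big\}\Big).\tag{11}$$

- For a projected epoch, this follows from Lemma 7, from $N\le\sqrt{d\tau}$, and from $\sqrt{um\tau/N}\le N$.
- For an ambient epoch, the charge is $\tilde O(\min\{\tau,\sqrt{d\tau}\})$. One of the two conditions in (4) fails, and this gives (11).

By the weighted AM–GM inequality,
$$(um\tau)^{1/3}\le\sqrt{d_*\tau}+um/d_*.$$
If $\tau\ge m$, the remaining part of $N$ is at most $m+1\le2\sqrt{d_*\tau}$. If $\tau<m$, the whole charge is at most $22\sqrt{d_*\tau}$.

The first epoch has regret at most $20$. The $O(\iota)$ epochs that start by round $t$ all have $\tau\le2t$. Summing (11) over them proves the theorem. ∎

**Proof of Corollary 3.** Put $\mu=\max\{d_xg_x,d_\psi g\}$. The normalization gives $1/(\lambda_-+\sigma^2)\ge\mu/(1+g)$. Since $\Gamma^2\ge4g(1+g)$ and $g\ell\le4\mu$,
$$u\le4gd_\psi\mu/K\le\Upsilon/\sqrt m.$$
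Also $d_*\le m+\sqrt u$, so Theorem 1 gives the first bound. The second follows from $R_t\le2t$, $\min\{t,u\}\le\sqrt{ut}$ and $\sqrt u\le1+u$.

Finally, the warm-up length of PSLB is
$$\frac{4\alpha}K\Big(\Gamma\sqrt{\log(2d/\delta)}+\sqrt{2g_x\log(m/\delta)}\Big)^2\ge\frac{4\alpha(\Gamma^2+2g_x)}K\ge t_w.\qquad∎$$

## D Lower Bound Analysis, Proof of Theorem 2

Auxiliary symbols in this appendix are local to it. Put $H=d_\psi/40\ge d$. The noise is standard Gaussian. "Signs" are independent uniform $\pm1$ variables.

### D.1 Realizing a Given Action Distribution

**Lemma 8.** *Let $a$ be centered with covariance $\Sigma=I+M$, where $M\succeq0$ has rank $m$. Suppose $\|a\|_{\Sigma^{-1}}^2\le26H$. Then $a=x+\psi$ as in Section 2, with $\sigma=1$, $\|\psi\|^2\le d_\psi$ and $\|x\|^2\le d_\psi\lambda_+$.*

*Proof.* Let $(\lambda_i,v_i)$ be the nonzero eigenpairs of $M$. With new signs $\varepsilon_i$, put $\zeta=\sum_i\varepsilon_i\sqrt{\lambda_i/(1+\lambda_i)}\,v_i$. Its covariance is $I-\Sigma^{-1}=M\Sigma^{-1}$. Set
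$$\psi=\Sigma^{-1}a+\zeta,\qquad x=M\Sigma^{-1}a-\zeta.$$
Then $x+\psi=a$, $\mathbb E\psi\psi^\top=I$ and $\mathbb Ex\psi^\top=0$. Hence $x$ has covariance $M$. Both $\|\psi\|$ and $\|x\|/\sqrt{\lambda_+}$ are at most $\sqrt{26H}+\sqrt m\le\sqrt{40H}$. ∎

### D.2 A Testing Lemma

Fix an integer $1\le k\le d$, a number $q\in[k/(4H),1/4]$, and $\rho,\rho_2\in[0,1/4]$. Let $\xi$ be uniform on $\{\pm1\}^k$, and put
$$v=\xi/\sqrt k,\qquad p=\frac1{2K},\qquad s_0=(1+3p)^{-1/2}>\frac34,\qquad\mu^2=\min\{Kk,H\}.$$

Given $\xi$, the actions are generated independently. An action is *decisive* with probability $p$, a *probe* with probability $q$, and a *filler* otherwise. Draw a sign $h$ and two vectors $\omega,\omega'$ from $\{\pm e_1,\dots,\pm e_k\}$. For non-probes, these three variables are uniform and independent. For probes, their density with respect to that law is
$$1+\rho h(\xi^\top\omega+\xi^\top\omega')+\rho_2(\xi^\top\omega)(\xi^\top\omega').$$
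Let $\varepsilon$ be either a new sign or $h$ itself, as specified later. Define
$$(s,y)=\begin{cases}(2s_0\varepsilon,\ \mu\omega)&\text{for a decisive action},\\ \big(s_0\varepsilon,\ \tfrac12\sqrt{k/q}\,(\omega+\omega')\big)&\text{for a probe},\\ (s_0\varepsilon,\ \mu'\omega)&\text{for a filler}.\end{cases}$$
Here $\mu'\in[0,\sqrt k]$ solves $p\mu^2+(1-p-q)\mu'^2=k/2$.

Both $s$ and $y$ are centered. Under the uniform law, $\mathbb E[\omega(\xi^\top\omega)]=\xi/k$. It follows that, given $\xi$,
$$\mathbb Es^2=1,\qquad\mathbb Eyy^\top=I+\tfrac12\rho_2vv^\top,\qquad\mathbb E[\mathbf 1_{\rm probe}\,hy]=\sqrt q\,\rho v.\tag{12}$$
Moreover, $\|y\|^2\le4H$ and $(\xi^\top y)^2\le4H$.

**Lemma 9.** *Suppose each action is a fixed function, not depending on $\xi$, of these variables and of extra signs. Suppose its mean reward is $(s+\Delta\xi^\top y)/8$, where $\Delta>0$ and*
$$H\Delta^2\le\frac1{64},\qquad TKq(2\rho^2+\rho_2^2)+T\mu^2\Delta^2\le\frac k{1600}.\tag{13}$$
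*Then the mean rewards lie in $[-1,1]$. Averaged over $\xi$, every algorithm has $\mathbb ER_T\ge T\mu\Delta/3200$.*

*Proof.* The first condition gives $\Delta|\xi^\top y|\le1/4$, which bounds the rewards.

Consider the record of all the variables above other than $\xi$, together with the rewards and the algorithm's random seed. Compare its law given $\xi$ with the law obtained when $\rho=\rho_2=\Delta=0$.

Each probe contributes KL divergence at most its $\chi^2$-divergence, which is $2\rho^2+\rho_2^2$. Each reward contributes at most
$$\frac{\Delta^2}{128}\,\mathbb E\max_{i\le K}(\xi^\top y_i)^2\le\frac{\Delta^2}{128}\min\{2Kk,4H\}\le\mu^2\Delta^2.$$
By the chain rule and (13), the mutual information between $\xi$ and the record is at most $k/1600$.

Let $\bar\xi$ be the posterior mean of $\xi$ given any part of the record. The coordinates of $\xi$ are independent, so their individual mutual informations sum to at most $k/1600$. Pinsker's inequality, applied to each coordinate, gives
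$$\mathbb E\|\bar\xi\|^2\le k/800.$$

Call an action *top* if it is decisive and $s>0$. Let $\mathcal E$ be the event that round $t$ has exactly two top actions. Its probability is
$$\pi=\binom K2(4K)^{-2}\Big(1-\frac1{4K}\Big)^{K-2}\ge\frac3{256}>\frac1{100}.$$
Since $s_0>1/2$, each top action has a larger mean reward than every non-top action. On $\mathcal E$, the algorithm's reward is therefore at most that of some choice between the two top actions.

Condition on the record before round $t$ and on all action variables of round $t$, except the vectors $\omega$ of the top actions. Let $\bar\xi$ be the resulting posterior mean. On $\mathcal E$, the two omitted vectors $\omega_1,\omega_2$ are uniform and independent of $\xi$ and of the conditioning.

The better top action has expected $\xi^\top\omega$ equal to $1/2$. For the algorithm's choice, this expectation is at most
$$\mathbb E_\omega\max_i\bar\xi^\top\omega_i=\tfrac12\mathbb E_\omega|\bar\xi^\top(\omega_1-\omega_2)|\le\|\bar\xi\|/\sqrt{2k}.$$
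By Cauchy–Schwarz, the expected regret in round $t$ is at least
$$\frac{\mu\Delta}8\Big(\frac\pi2-\sqrt{\frac\pi{1600}}\Big)\ge\frac{\mu\Delta\pi}{32}\ge\frac{\mu\Delta}{3200}.\qquad∎$$

In both applications we choose
$$\mu^2\Delta^2=c_2\Phi/T,\qquad0<\Phi\le\min\{k,T\},\qquad c_2=10^{-5}.\tag{14}$$
Since $T\ge H/K$, we have $H\Delta^2\le c_2\max\{\Phi/T,H/(KT)\}\le c_2$. So the first condition in (13) holds. If the second holds too, Lemma 9 gives regret at least $c\sqrt{\Phi T}$.

### D.3 The Cost of Learning Inside the Subspace

Let $m\ge2$. Take $k=\Phi=m-1$, $q=1/4$ and $\rho=\rho_2=0$, and let $\varepsilon$ be a new sign. Set
$$a=\big(\sqrt{1+1/g}\,(s,y),\ d-m\text{ signs}\big),\qquad\theta_*=\frac{(1,\Delta\xi,0)}{8\sqrt{1+1/g}}.$$
The covariance is $I+P/g$, where $P$ projects onto the first $m$ coordinates. Thus $g_x=1$ and $\kappa_*\le1$. Also $\|a\|_{\Sigma^{-1}}^2\le9H$, and (13) holds. Lemmas 8 and 9 give regret at least $c\sqrt{mT}$.

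For $m=1$, take $a=(\sqrt{1+1/g}\,\varepsilon,\ d-1\text{ signs})$. Let the mean reward be $\Delta\xi\varepsilon$, where $\xi$ is a hidden sign and $\Delta=1/(4\sqrt T)$. The mutual information is at most $T\Delta^2/2=1/32$, so $\mathbb E|\bar\xi|\le1/4$. The algorithm earns at most $\Delta/4$ per round in expectation, while the best action earns at least $\Delta/2$. The regret is at least $\sqrt T/16$, and Lemma 8 again applies.

### D.4 The Cost of Learning the Subspace

Write $d_*=d_*(\kappa)$ and $k_0=\max\{gH/\sqrt K,H/K\}$. If $d<2m$ or $k_0<1$, then $d_*\le41m$ and Section D.3 proves the theorem. Otherwise take
$$k=\min\{d-m,\lfloor k_0\rfloor\},\qquad\frac1q=4\min\{\kappa,H/k\},$$
$$\Phi=\min\Big\{k,\frac{g^2\mu^2}{4qK}\Big\}=\min\Big\{k,\ \kappa g^2k,\ g^2H,\ \frac{\kappa g^2H}K,\ \frac{g^2H^2}{Kk}\Big\}.$$
We have $\frac12\min\{d,k_0\}\le k\le k_0$. In particular, $g^2H^2/(Kk)\ge\min\{gH/\sqrt K,g^2H\}$. Comparing terms with (2) gives $\Phi\ge(d_*-m)/80$. Since $\min\{k,g^2H^2/(Kk)\}\le gH/\sqrt K$, we also have $\Phi\le d_*\le T$.

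**The actions.** If $m\ge2$, let $\varepsilon$ be a new sign and set
$$z=\big(s,\ h\mathbf 1_{\rm probe}/\sqrt q,\ m-2\text{ signs}\big),\qquad f=e_2,\qquad\Lambda^{-1}=\frac g4\begin{pmatrix}3&1\\1&3\end{pmatrix}\oplus gI_{m-2}.$$
If $m=1$, then $q=1/4$. In that case set $\varepsilon=h$, $z=s$, $f=s_0/2$ and $\Lambda=1/g$.

In both cases, (12) gives $\mathbb Ezz^\top=I$ and $\mathbb Eyz^\top=\rho vf^\top$, with $\|f\|\le1$. The eigenvalues of $\Lambda$ lie in $[1/g,2/g]$, and the smallest is $1/g$. The number $g'=f^\top\Lambda^{-1}e_1$ lies in $[g/4,g]$. Define
$$a=\big((I+\Lambda)^{1/2}z,\ y,\ d-m-k\text{ signs}\big).$$

**The parameters.** Take $\Delta$ from (14), and set
$$\rho=\sqrt k\,\Delta/g',\qquad\rho_2=2\rho^2f^\top(I+\Lambda^{-1})f\le2(1+g)\rho^2.$$
By the definition of $\Phi$,
$$\rho^2\le\frac{4c_2k}{qKT}\le\frac{16c_2H}{KT}.$$
The assumption on $T$ gives $(1+g)\rho\le1/4$. Hence $\rho_2\le\rho/2$ and $\rho_2/2\le1/(16g)$. The left side of the second condition in (13) is at most $13c_2k$, so (13) holds.

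**The covariance.** Put
$$U=\rho vf^\top(I+\Lambda)^{1/2}\Lambda^{-1},\qquad J=\begin{pmatrix}I_m\\U\\0\end{pmatrix}.$$
The choice of $\rho_2$ makes $U\Lambda U^\top=\frac12\rho_2vv^\top$. By (12), the covariance of $a$ is exactly $I+M$ with $M=J\Lambda J^\top$, and $M$ has rank $m$.

The nonzero eigenvalues of $M$ are those of $\Lambda+\Lambda^{1/2}U^\top U\Lambda^{1/2}$. The added matrix is positive semidefinite, has norm $\rho_2/2$, and does not depend on $\xi$. So the spectrum is the same for every $\xi$, and
$$1/g\le\lambda_-\le17/(16g),\qquad g_x\le3.$$

The vector $(z,y,\text{signs})$ is an invertible linear image of $a$. Its covariance is at least $(1-\rho)I\succeq I/2$. Its squared norm is at most $4+1/q+d+4H\le13H$. Therefore $\|a\|_{\Sigma^{-1}}^2\le26H$, and Lemma 8 applies.

**The rewards.** For every $b\in\mathbb R^m$,
$$a^\top J(I+\Lambda)^{-1/2}b=z^\top b+\rho\,(f^\top\Lambda^{-1}b)\,v^\top y.\tag{15}$$
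Take $\theta_*=J(I+\Lambda)^{-1/2}e_1/8$, which lies in the range of $M$. By (15), the mean reward is $(s+\Delta\xi^\top y)/8$, as Lemma 9 requires.

**The coupling.** We have $w=M^\dagger\theta_*=J(I+\Lambda)^{-1/2}b$, where
$$b=\tfrac18(I+\Lambda)^{1/2}(J^\top J)^{-1}\Lambda^{-1}(I+\Lambda)^{-1/2}e_1.$$
Since $J^\top J\succeq I$, we have $\|b\|\le\sqrt2\,g/8$. The block structure shows that $b$ is supported on the first $\min\{m,2\}$ coordinates. Also $\rho g|v^\top y|\le4\Delta|\xi^\top y|\le1$. So (15) and $q\le1/4$ give
$$|a^\top w|\le\|b\|\big(\sqrt{4+1/q}+1\big)\le\frac{2\|b\|}{\sqrt q}\le\frac g{\sqrt{8q}}.$$
Therefore
$$\kappa_*\le\frac{\lambda_-^2g^2}{8q}\le\frac1{4q}\le\kappa.$$

Every instance in the family belongs to the class of Theorem 2. Lemma 9 gives regret at least $c\sqrt{(d_*-m)T}$ on one of them. Taking the larger of this bound and the bound of Section D.3 proves the theorem. ∎
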